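# Locating least-distant lines and hyperplanes when the norm varies from point to point

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the location of a hyperplane $l$ minimizing

$$f(l)=\sum_{m=1}^M w_m\,d(Ex_m,l)\qquad\text{or}\qquad g(l)=\max_{m=1,\dots,M} w_m\,d(Ex_m,l).$$

Here $d$ is the shortest-path distance on an open convex set in $\mathbb R^n$, $n\ge2$, for a norm that depends on the point in a locally Lipschitz way. If $d$ is not complete, the existing facilities $Ex_m$ must be close together compared with their distance to the boundary.

For a constant norm it is known that some minimizer of $f$ passes through $n$ affinely independent facilities. We determine all distances in our class with this property. They are the projective images of norms, the spherical and hyperbolic distances and, only in the plane, an infinite-dimensional family which we call bent norms. Schöbel's four statements on median and center lines in normed planes hold together exactly for the bent norms, and these need not be locally isometric to a normed plane. Among the complete distances in our class, only normed and hyperbolic spaces have the incidence property.

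## 1 Introduction

Exact methods for locating a straight facility, such as a road or a pipeline, rest on a few geometric properties of the optimal solutions. The most important one says that it suffices to examine the lines through two existing facilities. Schöbel [Sch98] proved this and three companion statements for every norm in the plane. A norm lets the cost of travel depend on the direction, but not on the place. We allow it to depend on both, and ask for which distances her theorem remains true.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be open and convex. A *norm field* assigns a norm $\gamma_x$ to each $x\in\Omega$ so that $(x,v)\mapsto\gamma_x(v)$ is locally Lipschitz. The distance $d(p,q)$ is the infimum of $\int\gamma_{x(t)}(x'(t))\,dt$ over the Lipschitz paths from $p$ to $q$ in $\Omega$. The norms need not be smooth or strictly convex, and shortest paths need not be straight.

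We are given distinct facilities $Ex_1,\dots,Ex_M\in\Omega$, not all on one hyperplane, and positive weights $w_m$ with sum $W$. For a hyperplane $l$ meeting $\Omega$ put

$$d(p,l)=\inf_{q\in l\cap\Omega}d(p,q).$$

Minimizers of $f$ are called *medians*, and minimizers of $g$ are called *centers*.

Let $\delta$ be the $d$-diameter of the set of facilities. To exclude boundary effects, we only consider *admissible* instances: those in which the closed $d$-ball of radius $3\delta$ around each facility is compact. All instances in a sufficiently small neighborhood of a point are admissible. If $d$ is complete, for example a norm distance on $\mathbb R^n$, then every instance is admissible by the Hopf–Rinow theorem.

Section 2 lists the statements under study and what is known about them. Section 3 decides when they hold and ends with the classification, Theorem 3. Section 4 gives algorithmic consequences.

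## 2 Results for some special distances

We say that one of the following statements *holds for* $\gamma$ if it is true for every admissible instance.

**Med1:** Some median passes through $n$ affinely independent facilities.

**Med2:** For every median, each of the two open halfspaces contains weight at most $W/2$.

**Cen1** ($n=2$): Some center is at maximum weighted distance from at least three facilities.

**Cen2** ($n=2$): If the weights are equal, some center has both endpoints of an edge of the convex hull of the facilities at maximum distance and on the same side.

For a norm, the center in Cen2 is parallel to that edge.

### 2.1 Norms

For the Euclidean plane see [MN80] and [MT83]. The main theorem of [Sch98] gives all four statements for every norm in the plane. Martini and Schöbel [MS98, MS01] treat norms in $\mathbb R^n$. In particular, Med1 and Med2 hold for every norm on $\mathbb R^n$.

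### 2.2 Gauges

Plastria and Carrizosa [PC01] show that for an asymmetric gauge some median passes through $n-1$ facilities. If each facility has its own gauge, some median passes through one facility. They study centers in [PC12]. In these models the gauge does not change along a path.

### 2.3 Other metrics

Metrics that are not derived from norms are discussed in [Sch99], and great circles on the two-dimensional sphere in [BJS07]. We claim no novelty for the validity of Med1 on the sphere. Our proof of Cen1 adapts the usual perturbation argument, and it is included to cover all four statements. Straight equidistants, which appear in Theorem 1, were studied by Funk [Fun29] for geometries with straight shortest paths.

To our knowledge, the bent norms and the characterizations of Med1 and Med2 below are new.

## 3 Locating a hyperplane with arbitrary norm fields

### 3.1 The distance to a hyperplane

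Let

$$H(x,\xi)=\max\{\langle\xi,v\rangle:\gamma_x(v)\le1\}$$

be the dual norm, which is also locally Lipschitz. For a $C^1$ function $\varphi$, a *steepest descent path* is a solution of

$$x'\in\{v:\gamma_x(v)\le1,\ \langle\nabla\varphi(x),v\rangle=-H(x,\nabla\varphi(x))\}.$$

The right side is upper semicontinuous with nonempty compact convex values. Hence solutions exist and can be continued while they stay in a compact set [AC84, Chapter 2].

**Definition 1** *A unit function is a $C^1$ function $\varphi$ with $H(x,\nabla\varphi(x))=1$ for all $x$.*

**Lemma 1** *A unit function $\varphi$ on $\Omega$ is 1-Lipschitz for $d$. If the closed ball of radius $r$ around $p$ is compact and $|\varphi(p)-c|<r$, then $d(p,\{\varphi=c\})=|\varphi(p)-c|$.*

Proof: Along any path, $\varphi$ changes by at most the length of the path. Equality holds along steepest descent paths of $\pm\varphi$. q.e.d.

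The same argument works locally. So a unit function defined near $x$ is determined near $x$, up to sign and an additive constant, by its level set through $x$.

A hyperplane through a facility is within distance $\delta$ of all facilities. Therefore we need only consider hyperplanes within $\delta$ of some facility, and hence within $2\delta$ of all of them. They form a compact set. Whenever $d(Ex_m,l)<3\delta$, admissibility gives a nearest point on $l$, a shortest path to it, and continuity of $d(Ex_m,\cdot)$ at $l$. Thus medians and centers exist.

Call $(p,\xi)$, $\xi\ne0$, *regular* if $H$ is differentiable there. By Rademacher's theorem almost every pair is regular. Put $h=H(p,\xi)$ and, at a regular pair,

$$N=\nabla_\xi H(p,\xi),\qquad \lambda=\frac{\langle\nabla_xH(p,\xi),N\rangle}{2h^2}.$$

Then $N$ is the unique maximizer of $\langle\xi,\cdot\rangle$ on the unit ball of $\gamma_p$.

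**Lemma 2** *Let $u_\varepsilon$ be affine functions with gradients $\xi_\varepsilon=\xi+O(\varepsilon)$, $\xi\neq0$, and zero sets $l_\varepsilon$. Let $x_\varepsilon=p+O(\varepsilon)$ and $\sigma=u_\varepsilon(x_\varepsilon)=O(\varepsilon)$. Then $d(x_\varepsilon,l_\varepsilon)=|\sigma|/h+o(\varepsilon)$. If $(p,\xi)$ is regular, then*

$$d(x_\varepsilon,l_\varepsilon)=\frac{|\sigma|}{H(x_\varepsilon,\xi_\varepsilon)}\,(1+\lambda\sigma)+o(\varepsilon^2).$$

Proof: Replacing $u_\varepsilon$ by $-u_\varepsilon$ changes the signs of $\sigma$ and $\lambda$, so assume $\sigma\ge0$. A path $x(t)$, $0\le t\le T$, of speed at most 1 from $x_\varepsilon$ to $l_\varepsilon$ satisfies

$$\sigma\le\int_0^T H(x(t),\xi_\varepsilon)\,dt,\tag{1}$$

with equality for a steepest descent path of $u_\varepsilon$. Apply this to such a path and to a shortest path. For both we get $T=\sigma/h+o(\varepsilon)$, which is the first claim.

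For both paths, $\gamma_p(x')\le1+o(1)$ and $\int_0^T\langle\xi,-x'\rangle\,dt=hT+o(\varepsilon)$. At a regular pair, near-maximizers of $\langle\xi,\cdot\rangle$ on the unit ball are close to $N$. Hence $\int_0^T|x'+N|\,dt=o(\varepsilon)$, and $x(t)=x_\varepsilon-tN+o(\varepsilon)$. The right side of (1) is therefore

$$T\,H(x_\varepsilon,\xi_\varepsilon)-\tfrac12T^2\langle\nabla_xH,N\rangle+o(\varepsilon^2)=T\,H(x_\varepsilon,\xi_\varepsilon)-\lambda\sigma^2+o(\varepsilon^2).$$

The shortest path gives the lower bound, and the steepest descent path gives the upper bound. q.e.d.

### 3.2 The halving and center statements

**Theorem 1** *Let $\gamma$ be a norm field.*

1. *If $n=2$, then* Cen1 *holds.*
2. Med2 *holds if and only if, for every hyperplane $l$ with normal $\xi$, the function $H(\cdot,\xi)$ is affine on $l\cap\Omega$.*
3. *If $n=2$ and* Med2 *holds, then* Cen2 *holds.*

Proof:

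*Cen1:* Let $l=\{u=0\}$ be a center. Call a facility *active* if it attains the maximum in $g(l)$, and choose a nearest point on $l$ for each active facility.

Suppose there is one active facility, or there are exactly two and their nearest points differ. Choose an affine function $v$ whose sign at each of these nearest points is opposite to the sign of $u$ at the facility. For small $\varepsilon>0$, the line $\{u+\varepsilon v=0\}$ cuts the corresponding shortest paths before their ends. It is then better than $l$, which is impossible.

So a center with fewer than three active facilities has exactly two, say $p$ and $q$, with a common nearest point $a$. Rotate the line about $a$. The distances to $p$ and $q$ never exceed their initial values. By the preceding paragraph, the positions in which the line is a center with exactly $p$ and $q$ active form an open set. This set omits the line through $p$, so it has a boundary point. There the line is a center at which $p$, $q$ and a third facility are active.

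*Med2, sufficiency:* Consider the affine functions $u$ with $|\nabla u|=1$ whose zero set meets $\Omega$. Let $a_u$ be the affine function that equals $H(\cdot,\nabla u)$ on $\{u=0\}\cap\Omega$ and has $\nabla a_u\perp\nabla u$. By interpolation, $a_u$ is locally Lipschitz in $u$. Given $l=\{u_0=0\}$, let $u_t$ be the maximal solution of $u'=-a_u$.

For $x\in\Omega$, the function $t\mapsto u_t(x)$ has derivative $-H(x,\nabla u_t)<0$ at each zero. So it has at most one zero, which we call $\varphi(x)$. By the implicit function theorem, $\varphi$ is a unit function on an open set.

This set is all of $\Omega$. Indeed, suppose it contains a closed segment of $\Omega$ except possibly for one endpoint. Towards that endpoint $\varphi$ has a finite limit $t_1$, and $u_{\varphi(x)}$ stays in a compact set. So $u_{t_1}$ is defined and vanishes at the endpoint.

Now let $l$ be a median. By Lemma 1, $d(Ex_m,\{u_t=0\})=|\varphi(Ex_m)-t|$ for small $t$. Thus $t=0$ is a local minimum of $\sum_m w_m|\varphi(Ex_m)-t|$. Since $\varphi$ and $u_0$ have the same sign, Med2 follows.

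*Med2, necessity:* Let $l=\{u=0\}$ with $\nabla u=\xi$, and suppose $h=H(\cdot,\xi)$ is not affine on $l\cap\Omega$. Then in arbitrarily small neighborhoods of some point of $l\cap\Omega$ there are finitely supported probability measures $\mu,\nu$ on $l$ with the same barycenter and

$$\int h\,d\mu>(1+\eta)\int h\,d\nu\quad\text{for some }\eta>0.$$

After mixing both with a common measure and decreasing $\eta$, we may assume that the support of $\nu$ spans $l$.

Fix $e$ with $\langle\xi,e\rangle=1$. For each atom $x$ of $\mu$, put weight $h(x)\mu(x)$ at $x+\varepsilon e$. For each atom $x$ of $\nu$, put weight $(1+\eta)h(x)\nu(x)$ at $x$. Then $f(l)=\varepsilon+o(\varepsilon)$.

A median $l_\varepsilon$ therefore passes within $O(\varepsilon)$ of all atoms of $\nu$. So $l_\varepsilon=\{u=\varepsilon J_\varepsilon\}$, where the $J_\varepsilon$ are affine, constant in direction $e$, and have bounded coefficients. Lemma 2 and the equality of the barycenters give

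$$\frac{f(l_\varepsilon)}\varepsilon=\int|1-J_\varepsilon|\,d\mu+(1+\eta)\int|J_\varepsilon|\,d\nu+o(1)\ \ge\ 1+\eta\int|J_\varepsilon|\,d\nu+o(1).$$

Hence $J_\varepsilon\to0$. For small $\varepsilon$, all shifted facilities lie strictly on one side of $l_\varepsilon$. They carry more than half of the weight, so Med2 fails.

*Cen2:* Take a center $l$ with three facilities at maximum distance $r$, and construct $\varphi$ from $l$ as above. Two of the three have the same value of $\varphi$, say $r$. All facilities satisfy $\varphi\le r$, that is, $u_r\le0$. So the line $\{u_r=0\}$ supports their convex hull along an edge. q.e.d.

### 3.3 Three families of distances

We use homogeneous coordinates. For $x\in\Omega$, $\xi\ne0$ and $\rho>0$ write

$$X=\rho\,(x,1),\qquad U=(\xi,-\langle\xi,x\rangle),\qquad \mathcal H(X,U)=\rho\,H(x,\xi).$$

Thus $U$ represents a hyperplane through $x$, and $\mathcal H(X,\cdot)$ is a norm on $X^\perp$. If $L$ is a linear form with $L(X)>0$, then $\mathcal H(X,U)/L(X)$ is the dual norm of the differential at $x$ of the function $\langle U,\cdot\rangle/L$. So $\mathcal H$ is compatible with projective changes of coordinates.

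**Definition 2** *A norm field has*

***type (N)*** *if $\gamma_x(v)=\|\Phi'(x)v\|$ for a norm $\|\cdot\|$ and a projective map $\Phi(x)=(x-o)/(1+\langle\zeta,x-o\rangle)$, where $o\in\Omega$ and the denominator is positive on $\Omega$;*

***type (C)*** *if $\mathcal H(X,U)^2=\kappa\,\langle QX,X\rangle\langle Q^{-1}U,U\rangle$ for a constant $\kappa$ and an invertible symmetric matrix $Q$.*

In type (C) we may assume $\langle QX,X\rangle>0$. Since $Q^{-1}$ is definite on $X^\perp$, the signature of $Q$ is $(n+1,0)$ or $(1,n)$. In suitable projective coordinates, $H^2$ is then a constant multiple of $(1\pm|x|^2)(|\xi|^2\pm\langle\xi,x\rangle^2)$. Up to scale, this is the sphere in central projection or the Klein model of hyperbolic space.

**Definition 3** *Let $n=2$. A norm field is a **bent norm** if there are $o\in\Omega$ and Lipschitz maps $\xi,\zeta:\mathbb R\to\mathbb R^2$ such that:*

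1. *$\xi(t+\pi)=-\xi(t)$ and $\zeta(t+\pi)=\zeta(t)$;*
2. *$\xi$ winds once around the origin on $[0,2\pi]$, and $\det(\xi,\xi')$ is bounded below by a positive constant;*
3. *$\zeta'(t)=c(t)\xi(t)$ almost everywhere, for a scalar function $c$;*
4. *each of the functions*
$$\varphi_t(x)=\frac{\langle\xi(t),x-o\rangle}{1+\langle\zeta(t),x-o\rangle}$$
*has positive denominator on $\Omega$ and is a unit function.*

Norms correspond to $\zeta=0$, and planar fields of type (N) to constant $\zeta$. In type (N) all denominators vanish on one line, the horizon. Condition 3 lets this line turn about its intersection with the zero line of the numerator, so that the horizon becomes a curve.

**Lemma 3** *In Definition 3, the point $o$ can be replaced by any $x\in\Omega$, with the functions $\varphi_t-\varphi_t(x)$. In particular, $\nabla\varphi_t(x)$ runs once around the unit circle of $H(x,\cdot)$.*

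Proof: Let $o=0$ and $D=1+\langle\zeta,x\rangle$. Then

$$\varphi_t(y)-\varphi_t(x)=\frac{\langle\tilde\xi,y-x\rangle}{1+\langle\tilde\zeta,y-x\rangle},\qquad \tilde\xi=\frac{D\xi-\langle\xi,x\rangle\zeta}{D^2},\qquad\tilde\zeta=\frac\zeta D.$$

Condition 3 gives $\tilde\zeta'=c\tilde\xi$ and $(D^2\tilde\xi)'=D\xi'-\langle\xi',x\rangle\zeta$. The linear map $v\mapsto Dv-\langle v,x\rangle\zeta$ has determinant $D$. Hence $\det(\tilde\xi,\tilde\xi')=\det(\xi,\xi')/D^3$. The winding number does not change when $x$ moves along a segment from $o$. q.e.d.

**Example.** Let $\Omega$ be the disc of radius 10 around $o=0$, and take

$$\xi=(\cos t,\sin t),\qquad \zeta=\varepsilon\,(2\cos2t+\cos4t,\ -2\sin2t+\sin4t).$$

Then $\zeta'=-8\varepsilon\sin(3t)\,\xi$. For small $\varepsilon>0$, all curves $t\mapsto\nabla\varphi_t(x)$ are centrally symmetric and $C^2$-close to the unit circle, hence convex. So

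$$\gamma_x(v)=\max_t\langle\nabla\varphi_t(x),v\rangle$$

is a bent norm, and every instance in the unit disc is admissible.

The norm $\gamma_0$ is Euclidean. At $x=(r,0)$, the dual unit circle has radial function

$$1-\tfrac12\varepsilon r\,(7\cos2t+5\cos4t)+O(r^2).$$

For small $r\ne0$, the inverse square of this function has a nonzero fourth Fourier coefficient, so the curve is not an ellipse. The metric tangent cones $(\mathbb R^2,\gamma_x)$ are thus not all isometric. Consequently no neighborhood of $0$ is isometric to an open part of a normed plane.

The same construction works for any sufficiently small trigonometric polynomial $c$ with frequencies in $\{3,5,7,\dots\}$. So the family is infinite-dimensional even when $\gamma_0$ is fixed.

**Theorem 2** Med1 *holds for types (N) and (C) and for bent norms.*

Proof: In types (N) and (C), $\Omega$ is an open convex part of a normed, spherical or hyperbolic space. The distance from a facility to a hyperplane is at least the distance in the ambient space. By admissibility, the two agree if the latter is below $3\delta$. So type (N) follows from Section 2.1.

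In the other cases we rotate a median, as is customary for Euclidean distances. Take a median $l$ such that the facilities on it span a flat of largest possible dimension. Suppose they lie in an $(n-2)$-flat $F\subset l$. If there are none, let $F$ pass through a point within $\delta$ of a facility. Every hyperplane $l_t$ containing $F$ is then within $2\delta$ of all facilities.

We claim that, for a suitable parameter $t$ and each facility $p\notin F$, the function $d(p,l_t)$ is concave between its zeros. Then $f(l_t)$ is concave on an interval around $l$ whose endpoints are hyperplanes through a facility outside $F$. It has an interior minimum, so it is constant. The endpoints are thus medians, contrary to the choice of $l$.

In type (C), let $t$ be the angle of rotation. Up to scale, $d(p,l_t)$ is $\arcsin(\rho|\sin(t-t_p)|)$ with $\rho\le1$, or $\operatorname{arsinh}(\rho|\sin(t-t_p)|)$. Both are concave between their zeros.

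For a bent norm, Lemma 3 lets us take $F=\{o\}=\{0\}$. Reparametrize so that $\det(\xi,\xi')=1$, and let $l_t=\{\varphi_t=0\}$. By Lemma 1, $d(p,l_t)=|\varphi_t(p)|$. Suppose $\varphi_s(p)>0$; the negative case is symmetric. Let $q$ be a point of $l_s$ nearest to $p$. Then for all $t$,

$$\varphi_t(p)\le d(p,q)+\varphi_t(q)=\varphi_s(p)+\varphi_t(q).\tag{2}$$

Since $q\perp\xi(s)$, the numerator of $\varphi_t(q)$ is a constant multiple of $\det(\xi(s),\xi(t))$. This determinant differs from $t-s$ by twice the area between an arc of the convex curve $\xi$ and its chord. That area is $o((t-s)^2)$, because a convex curve has one-sided tangents.

The denominator of $\varphi_t(q)$ has derivative $c(t)\langle\xi(t),q\rangle=O(|t-s|)$. Altogether $\varphi_t(q)=k(t-s)+o((t-s)^2)$ for a constant $k$. By (2),

$$\limsup_{\varepsilon\to0}\frac{\varphi_{s+\varepsilon}(p)+\varphi_{s-\varepsilon}(p)-2\varphi_s(p)}{\varepsilon^2}\le0.$$

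By Schwarz's criterion, a continuous function with this property at every point of an interval is concave there. q.e.d.

### 3.4 The converse

In Lemmas 4 to 7 we assume that Med1 is true for all admissible instances with $M=n+1$.

Call a hyperplane with normal $\xi$ *good* if $(p,\xi)$ is regular for almost all of its points $p\in\Omega$. By Fubini's theorem, almost every hyperplane is good. At a regular pair define

$$P=(N/h,0)-\lambda\,(p,1)\in\mathbb R^{n+1}.\tag{3}$$

This vector satisfies $\langle U,P\rangle=1$, and it is measurable and locally bounded as a function of $(p,\xi)$. The next lemma shows in particular that the perpendiculars to a good hyperplane meet in one projective point.

**Lemma 4** *On a good hyperplane $U$, the vector $P=P(U)$ is the same at all regular points. At these points, for every $V\in\mathbb R^{n+1}$,*

$$\text{the derivative of }\log\mathcal H\text{ at }(X,U)\text{ in direction }\big(-\langle V,X\rangle P,\ V\big)\text{ equals }\langle V,P\rangle.\tag{4}$$

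Proof: Let $p,q$ be regular points of the hyperplane, lying in a ball so small that all instances in it are admissible. Let $P_p,P_q$ be their vectors (3). Choose $V$ whose hyperplane cuts that of $U$ in an $(n-2)$-flat $F$ that meets the ball and avoids $p$ and $q$. Let $l_s$ be the hyperplane of $U+sV$.

As facilities take $n-1$ affinely independent points of $F$ in the ball, a point $p_\varepsilon=p+O(\varepsilon)$ on $l_{-\varepsilon}$, and a point $q_\varepsilon=q+O(\varepsilon)$ on $l_\varepsilon$. They form a simplex. Give each vertex as weight the reciprocal of its distance to the hyperplane of the opposite facet. Every facet hyperplane then has cost 1, so Med1 yields

$$f(l_0)=\frac{d(p_\varepsilon,l_0)}{d(p_\varepsilon,l_\varepsilon)}+\frac{d(q_\varepsilon,l_0)}{d(q_\varepsilon,l_{-\varepsilon})}\ge1.$$

Let $v(x)=\langle V,(x,1)\rangle$. The affine functions defining $l_0$ and $l_\varepsilon$ have the values $\varepsilon v(p_\varepsilon)$ and $2\varepsilon v(p_\varepsilon)$ at $p_\varepsilon$. By Lemma 2, the first quotient is

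$$\tfrac12\Big(1+\varepsilon\frac{\langle\nabla v,N\rangle}{h}-\varepsilon\lambda v(p)\Big)+o(\varepsilon)=\tfrac12\big(1+\varepsilon\langle V,P_p\rangle\big)+o(\varepsilon).$$

Likewise the second is $\frac12(1-\varepsilon\langle V,P_q\rangle)+o(\varepsilon)$. Both signs of $\varepsilon$ are allowed, so $\langle V,P_p-P_q\rangle=0$. The permitted $V$ form a nonempty open set, hence $P_p=P_q$. The first claim follows by chaining overlapping balls.

For (4), let $X=(p,1)$. The direction is tangent to $\{\langle U,X\rangle=0\}$ because $\langle U,P\rangle=1$. It scales $X$ at rate $\lambda v(p)$, moves $p$ with velocity $-v(p)N/h$, and moves $\xi$ with velocity $\nabla v$. The derivative is therefore

$$\lambda v(p)-2\lambda v(p)+\langle\nabla v,N\rangle/h=\langle V,P\rangle.\qquad\text{q.e.d.}$$

Below we use twice that a continuous function which is quadratic along all lines with directions in an open set is locally a quadratic polynomial. This holds because all its third distributional derivatives vanish.

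We also need James's form of the Blaschke–Kakutani theorem [Jam47]: a norm on a real space of finite dimension at least three is Euclidean if, for every linear hyperplane $E$, there is $Z\ne0$ with $\|U+tZ\|\ge\|U\|$ for all $U\in E$ and $t\in\mathbb R$.

**Lemma 5** *If $n\ge3$, then $\gamma$ has type (N) or (C).*

Proof: Let $X,Y$ represent distinct points $x,y\in\Omega$, and let $E_{xy}=X^\perp\cap Y^\perp$. For almost every pair, (4) with $V\in E_{xy}$ shows that $\log\mathcal H(X,\cdot)-\log\mathcal H(Y,\cdot)$ has derivative zero almost everywhere on $E_{xy}\setminus\{0\}$. This set is connected since $n\ge3$. Hence $\mathcal H(X,U)/\mathcal H(Y,U)$ does not depend on $U$. By continuity this holds for all pairs.

Any three points lie on a hyperplane, so these quotients have the form $A(X)/A(Y)$. Therefore

$$\mathcal H(X,U)=A(X)\,B(U),$$

with $A$ and $B$ positive, locally Lipschitz and homogeneous of degree one.

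Now (4) says that, almost everywhere,

$$\nabla\log B(U)-P(U)=\langle\nabla\log A(X),P(U)\rangle\,X.$$

The left side does not depend on $X$, so both sides vanish. Thus

$$\langle\nabla A(X),\nabla B(U)\rangle=0\quad\text{for almost all }(X,U)\text{ with }\langle U,X\rangle=0.\tag{5}$$

We note one consequence. Suppose $\nabla A$ has a fixed direction almost everywhere over a convex open subset of $\Omega$. By homogeneity $A$ is linear there. By (5), $B$ is constant in the direction $\nabla A$. So the dual norm does not depend on the point in the affine chart $A=1$, and $\gamma$ has type (N) on that subset.

*Case 1: Some $\gamma_{x_0}$ is not Euclidean.* Say that $(x,y)$ has property J if there is a nonzero $Z\in X^\perp$ with $B(U+tZ)\ge B(U)$ for all $U\in E_{xy}$ and all $t$. This is a closed condition on pairs $x\ne y$. Every linear hyperplane of $X^\perp$ is of the form $E_{xy}$. By James's theorem, J therefore fails on a neighborhood of some pair $(x_0,y_0)$.

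On the other hand, J holds for almost every pair at which $\nabla A(X)$ and $\nabla A(Y)$ are linearly independent. To see this, take a nonzero $Z\in X^\perp$ in their span. By (5), $\langle Z,\nabla B(U)\rangle=0$ for almost every $U\in E_{xy}$. Since $B$ is convex on $X^\perp$, the required inequality holds for these $U$, and then for all $U$ by continuity.

It follows that $\nabla A$ has a fixed direction almost everywhere near $x_0$. So $\gamma$ has type (N) near every point where it is not Euclidean. The set of these points is open, and the isometry class of $\gamma_x$ is constant on each of its components. By continuity, a component is also closed in $\Omega$, so it equals $\Omega$. Thus $A$ is locally linear, hence linear, and $\gamma$ has type (N).

*Case 2: Every $\gamma_x$ is Euclidean.* Then $B^2$ is quadratic on each $X^\perp$. Near any $U$, the lines with directions in a suitable open set each lie in some $X^\perp$. The domain of $B$ is connected, so $B(U)^2=\langle SU,U\rangle$ for one symmetric matrix $S$. It is positive definite on each $X^\perp$, so its rank is at least $n$. By (5), $S\nabla A(X)$ is a multiple of $X$ almost everywhere.

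If $S$ has rank $n$, then almost every $X$ lies outside its range. So $\nabla A(X)$ lies in its kernel, and we have type (N).

Otherwise put $Q=S^{-1}$. Then $\langle QX,X\rangle\ne0$, since $S$ is definite on $X^\perp$. Euler's identity gives $\nabla\log A=QX/\langle QX,X\rangle$. Thus $A^2=\kappa\langle QX,X\rangle$, which is type (C). q.e.d.

In the plane the product formula for $\mathcal H$ can fail. Instead we turn a line through half a revolution and obtain a symmetry. The idea resembles the holonomy argument for Berwald surfaces [Sza81] and the classical characterization of ellipses by affine reflections, but we use neither result. Write $\xi^\perp=(-\xi_2,\xi_1)$.

**Lemma 6** *If $n=2$, then either $\gamma$ has type (C), or $H(\cdot,\xi)$ is affine on every line with normal $\xi$.*

Proof:

*Step 1: Turning a line.* For $o\in\Omega$ and $H(o,\xi)=1$ put

$$G_\xi(r,w)=w\,H\big(o+\tfrac rw\xi^\perp,\xi\big).$$

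This is $\mathcal H(\cdot,U)$ in the basis $(\xi^\perp,0),(o,1)$ of $U^\perp$. We claim that for any two such vectors $\xi,\tilde\xi$ there is $k$ with

$$G_{\tilde\xi}(r,w+kr)=G_\xi(r,w)\quad\text{for }|r|\le r_0w,\tag{6}$$

where $r_0>0$ and a bound for $|k|$ can be chosen locally uniformly in $o$. By taking limits, it suffices to prove this when almost every line through $o$ is good.

Translate so that $o=0$. Parametrize the dual unit circle $\xi(t)$ by the polar angle, and let $U_t=(\xi(t),0)$. Consider the linear differential equation with bounded measurable coefficients

$$X'=-\langle U_t',X\rangle\,P(U_t).$$

It preserves $\langle U_t,X\rangle=0$ and has the constant solution $O=(0,0,1)$. By Gronwall's inequality, solutions starting near $O$ stay near $O$ during a full turn, locally uniformly in $o$.

The solution maps are linear isomorphisms. So by Fubini's theorem, (4) applies along almost every such solution at almost every time. It gives

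$$\log\mathcal H(X(t),U_t)-\log\mathcal H(X(0),U_0)=\int_0^t\langle U_s',P(U_s)\rangle\,ds.$$

By continuity this holds for all solutions near $O$. For $X=O$ the left side is zero. Hence $\langle U_t',P(U_t)\rangle=0$ almost everywhere, and $\mathcal H$ is constant along the solutions.

Write $X=(r\xi^\perp,w)$. Then $0=\langle U_t',X'\rangle=r'\det(\xi,\xi')$, so $r$ is constant. Moreover $w'=-r\det(\xi,\xi')P_3$. This proves (6).

*Step 2: $H^2$ is quadratic on lines.* Take $\tilde\xi=-\xi$ in (6). Since $G_{-\xi}(r,w)=G_\xi(-r,w)$, the linear reflection $(r,w)\mapsto(-r,w+kr)$ preserves $G_\xi$ near its axis $r=0$.

Fix $U$. Parametrize the curve $\{\mathcal H(\cdot,U)=1\}$ in the plane $U^\perp$ as $X(a)$, with $\det(X,X')=1$. The reflection fixing $X(a)$ has determinant $-1$, so it exchanges $X(a+s)$ and $X(a-s)$ for small $s$. Hence

$$X(a+s)+X(a-s)=C(a,s)\,X(a)$$

for a scalar $C(a,s)$. Applying the reflection that fixes $X((a+b)/2)$ shows that $C(a,s)=C(b,s)$ for nearby $a,b$. So locally $C=C(s)$, a continuous function with $C(0)=2$.

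Integration against a smooth bump function of $s$ shows that $X$ is smooth. Differentiating twice at $s=0$ then gives $X''=\alpha X$ with constant $\alpha$. The quadratic form

$$Y\mapsto\det(Y,X'(a))^2-\alpha\det(Y,X(a))^2$$

has derivative zero with respect to $a$, and it equals 1 at $X(a)$. So it coincides with $\mathcal H(\cdot,U)^2$.

*Step 3: The discriminant.* Write $H(x+r\xi^\perp,\xi)^2=a_0+2a_1r+a_2r^2$ and $\Delta=a_0a_2-a_1^2$. Shifting $r$ does not change $\Delta$, so $\Delta=\Delta(U)$. This function is continuous and homogeneous of degree six. The substitution in (6) has determinant one, so $\Delta$ has the same value $K(x)$ for all $\xi$ with $H(x,\xi)=1$. Thus

$$\Delta(U)=K(x)\,H(x,\xi)^6.$$

The sign of $K$ is constant on each line, and hence on $\Omega$. If $K=0$, then $H(\cdot,\xi)$ is affine on every line with normal $\xi$.

If $K\neq0$, then $H^2=|K(x)|^{-1/3}|\Delta(U)|^{1/3}$. So $|K|^{-1/3}$ is quadratic on every line, and it equals $\langle QX,X\rangle$ for a symmetric matrix $Q$, with $X=(x,1)$. The cross product of $(x,1)$ and $(\xi^\perp,0)$ is $-U$. Computing the discriminant therefore gives

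$$\Delta(U)=|\Delta(U)|^{2/3}\,\langle\operatorname{adj}(Q)U,U\rangle.$$

If $Q$ were singular, its adjugate would have rank at most one. The right side would then vanish for some line through $x$, which is impossible. So $Q$ is invertible and $|\Delta|^{1/3}=\pm\det(Q)\langle Q^{-1}U,U\rangle$, with a constant sign. This is type (C). q.e.d.

**Lemma 7** *In the second case of Lemma 6, $\gamma$ is a bent norm.*

Proof: Take any point of $\Omega$ as origin and any line through it as the $x$-axis of coordinates $(x,y)$. Nearby lines are $y=ax+b$, that is, $U=(-a,1,-b)$. By assumption,

$$\mathcal H(X,U)=\beta(a,b)\,\big(X_3+\tau(a,b)X_1\big)$$

with Lipschitz functions $\beta>0$ and $\tau$. Apply (4) with $V=(-1,0,0)$ and with $V=(0,0,-1)$. For almost all $(a,b,x)$ we get

$$(\log\beta)_a+\frac{(\tau_a+P_3+\tau P_1)\,x}{1+\tau x}=-P_1,\qquad(\log\beta)_b+\frac{\tau_b\,x+P_3+\tau P_1}{1+\tau x}=-P_3.$$

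Since $P$ does not depend on $x$, the first equation gives $P_1=-(\log\beta)_a$ and $P_3+\tau P_1=-\tau_a$. The second then gives

$$\tau_b+\tau\tau_a=0,\qquad(\log\beta)_b+\tau(\log\beta)_a=2\tau_a.$$

The flow of $da/db=\tau$ is bi-Lipschitz, so we may integrate these equations along almost every trajectory. With $\tau_0=\tau(\cdot,0)$ and $\beta_0=\beta(\cdot,0)$, the trajectory starting at $(s,0)$ satisfies

$$a=s+b\tau_0(s),\qquad\tau=\tau_0(s),\qquad\tau_a=\frac{\tau_0'(s)}{1+b\tau_0'(s)},\qquad\beta=\beta_0(s)\big(1+b\tau_0'(s)\big)^2.$$

For a fixed small $b\ne0$, the last formula shows that $\tau_0'$ agrees almost everywhere with a Lipschitz function. Hence $\tau_0$ has a Lipschitz derivative, and the formulas for $a$, $\tau$ and $\beta$ hold for all small $s$.

Fix $s$. The line of this trajectory through $(x,y)$ has $b=(y-sx)/(1+\tau_0x)$. As a function of $(x,y)$, this has gradient $(-a,1)/(1+\tau_0x)$, whose dual norm is $\beta$. Therefore

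$$\frac{b}{\beta_0(1+b\tau_0')}=\frac{(y-sx)/\beta_0}{1+\tau_0x+\tau_0'\,(y-sx)}$$

is a unit function near the origin. It has the form required in Definition 3, with

$$\xi=(-s,1)/\beta_0,\qquad\zeta=(\tau_0-s\tau_0',\ \tau_0'),\qquad\zeta'=\tau_0''\beta_0\,\xi.$$

Finitely many choices of the $x$-axis cover all directions. By the uniqueness noted after Lemma 1, $\zeta$ is determined by $\xi$ and is the same for $\pm\xi$. So the pieces fit together, and every point has a neighborhood on which $\gamma$ is a bent norm.

It remains to pass to all of $\Omega$. Fix one of these linear-fractional functions $\varphi$. Let $\Omega_0$ be the open set of points near which $\varphi$ is finite and a unit function. Let $z\in\Omega$ lie in the closure of $\Omega_0$. On a neighborhood of $z$, the field is a bent norm with functions $\psi_t$.

Choose $p\in\Omega_0$ in this neighborhood. By Lemma 3, $\nabla\varphi(p)=\nabla\psi_t(p)$ for some $t$. The two functions then have the same level line through $p$, so they differ by a constant near $p$. Being rational, they differ by a constant everywhere. Hence $z\in\Omega_0$. Since $\Omega$ is connected, $\Omega_0=\Omega$, and the denominator of $\varphi$ is positive on $\Omega$. q.e.d.

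We can now state the main result.

**Theorem 3** *Let $\gamma$ be a locally Lipschitz norm field on an open convex set $\Omega\subset\mathbb R^n$, $n\ge2$. All statements refer to admissible instances.*

1. Med1 *holds if and only if $\gamma$ has type (N) or (C), or $n=2$ and $\gamma$ is a bent norm. If* Med1 *fails, it fails for an instance with $n+1$ facilities.*
2. *For $n=2$, the statements* Med1, Med2, Cen1 *and* Cen2 *all hold if and only if $\gamma$ is a bent norm. For $n\ge3$,* Med1 *and* Med2 *both hold if and only if $\gamma$ has type (N).*
3. *If $d$ is complete, then* Med1 *holds if and only if either $\Omega=\mathbb R^n$ and $d$ is derived from a norm, or $(\Omega,d)$ is, up to scale and a projective map, the whole Klein model of hyperbolic space.*

Proof: Part 1 follows from Theorem 2 and Lemmas 5, 6 and 7.

For part 2, note that in type (N) and for bent norms every hyperplane is a level set of a linear-fractional unit function $u/D$. On $\{u/D=c\}$ we have $H(x,\nabla(u-cD))=D(x)$, which is affine. In type (C), the form $Q$ is nondegenerate on the span of any two independent vectors representing points of $\Omega$. So there $H(\cdot,\xi)$ is not affine on hyperplanes. Now apply Theorem 1 and part 1.

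For part 3, let $d$ be complete. In type (C), $\Omega$ is open and closed in the model space. This excludes the sphere, because $\Omega$ lies in a hemisphere, and it leaves the whole hyperbolic space. In type (N) we get $\Phi(\Omega)=\mathbb R^n$. Since $\langle\zeta,\Phi(x)\rangle<1$ on $\Omega$, it follows that $\zeta=0$ and $\Omega=\mathbb R^n$.

Finally, let $\gamma$ be a bent norm. Let $z_t$ be the projective point at which the numerator and the denominator of $\varphi_t$ both vanish. By Lemma 1, $\varphi_t$ takes every real value. So all projective lines through $z_t$ meet $\Omega$, except the zero line of the denominator.

Let $s\not\equiv t\pmod\pi$. By Lemma 3, $\varphi_s$ and $\varphi_t$ have no common level line in $\Omega$. Hence $z_s\ne z_t$, and the line joining these points misses $\Omega$. It must be the zero line of both denominators. Thus $\zeta$ is constant, and $\gamma$ has type (N). q.e.d.

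## 4 Algorithms and Conclusions

Evaluating all hyperplanes spanned by $n$ facilities takes $O(M^{n+1})$ point-to-hyperplane distance computations. Theorem 3 identifies the locally Lipschitz norm fields for which this method is exact on all admissible instances. For a bent norm the distances are explicit. Given a line $l$ through a facility $Ex_k$, choose $t$ such that $\nabla\varphi_t(Ex_k)$ is normal to $l$. Then

$$d(Ex_m,l)=|\varphi_t(Ex_m)-\varphi_t(Ex_k)|\quad\text{for all }m.$$

For every norm field outside the three families, the method already fails on some simplex. For example, the Hilbert metric of a bounded convex domain is complete and comes from a locally Lipschitz norm field. It therefore satisfies Med1 exactly when the domain is an ellipsoid.

The proofs use the symmetry of the norms and their Lipschitz dependence on the point. We have not treated fields of asymmetric gauges or general length metrics. The center statements were considered only in the plane, and for Cen2 alone we have given only a sufficient condition.
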